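\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\sH}{\mathscr H}
\newcommand{\sL}{\mathscr L}
\newcommand{\mg}{\mathfrak m}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Identification of Causal On-Grid Linear Time-Varying Systems with Bounded Dynamic Range up to Density One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear time-varying system with a discrete set of delay-Doppler shifts can be identified up to Beurling density $1$ if this set is known, and up to density $1/2$ if it is not. We show that the factor of two disappears, in the worst case, for causal on-grid systems of bounded dynamic range. The supports are separated, satisfy a uniform density bound $\alpha\in[1/2,1)$, and lie on a lattice refined by a factor $N$. The weights have moduli in $[1,\kappa]$. The response to one Gaussian then determines the support exactly, and the weights with Lipschitz accuracy, up to the noise level $N^{-1}(\kappa N)^{-(2\alpha-1)/(1-\alpha)+o(1)}$. If the lattice has density at least $2\alpha$ and the class of supports is rich enough, no Schwartz probing signal has a better exponent, and for $\alpha>1$ no finite-energy probing signal tolerates a positive noise level. Without causality uniqueness can fail, but the Gaussian still determines the support up to a finite list. We also give a sequential decoder that attains the optimal exponent.
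\end{abstract}

\section{Introduction}

How much can be learned about a linear time-varying (LTV) system from a single input-output pair? The question goes back to Kailath~\cite{Kailath} and Bello~\cite{Bello}, and it underlies channel sounding and radar. For a system made of discrete propagation paths, the response to a probing signal $x$ is
\begin{equation}\label{eq:system}
(\cH_a x)(t)=\sum_{\lambda=\tau+i\nu\in\Lambda}a_\lambda\,x(t-\tau)e^{-2\pi i\nu t}.
\end{equation}
Both the delay-Doppler support $\Lambda\subset\C$, which may be infinite, and the weights $a_\lambda$ are unknown.

Aubel and B\"olcskei~\cite{AB} studied supports contained in a lattice and found the critical Beurling density to be $1/2$. For a known support it is $1$. The reason for the gap is that the difference of two systems can have twice the density of either. It is natural to ask whether this loss persists under two physical constraints: delays are nonnegative, and the ratio of the strongest to the weakest path is finite.

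\textit{Contributions:} We show that it does not. Consider separated supports with a uniform density bound $\alpha\in[1/2,1)$ on a lattice refined by a factor $N$, and weights with moduli in $[1,\kappa]$. Every causal system of this kind is stably determined by its response to a Gaussian. No randomness or genericity is assumed, and the number of paths does not enter the constants. The tolerable noise level is
\begin{equation}\label{eq:law}
N^{-1}(\kappa N)^{-\theta(\alpha)+o(1)},\qquad \theta(\alpha)\triangleq\frac{2\alpha-1}{1-\alpha},
\end{equation}
as $\kappa N\to\infty$. For sufficiently rich classes of supports we prove a matching converse, jointly in $\kappa$ and $N$, for every Schwartz probing signal. So $1/2$ is the density at which strong paths begin to mask weak ones, and identification breaks down only at density $1$. For systems that need not be causal, we show that the response determines the support up to a finite list.

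The positive results rest on a propagation effect. If two supports agree on one side of a point, their union has density at most $\alpha$ on that side. An entire function can use this slack to compensate for the density $2\alpha$ on the other side. This forces the supports to agree at the point as well, so agreement spreads over the plane.

\textit{Relation to prior work:} The closest result is that of Vla\v{c}i\'c, Aubel, and B\"olcskei~\cite{VAB}. They removed the lattice assumption of~\cite{AB}, measured density uniformly over a class of supports, as we do here, and obtained the threshold $1/2$ for unrestricted weights. Known lattice supports are treated in~\cite{KP}. For spreading functions supported on sets of positive area, Heckel and B\"olcskei~\cite{HB} removed the factor of two for almost all operators. The guarantee for convex recovery in~\cite{HMS} concerns finitely many well-separated paths.

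The dependence of noise amplification on the grid spacing is the subject of Donoho's work on super-resolution~\cite{Donoho}, sharpened in~\cite{DN,BGY}. The exponents there are governed by the number of points that can cluster. In~\eqref{eq:law} the supports are separated, and the exponent varies continuously with their density. Lists of sparse representations in finite dimensions are studied in~\cite{AGNR}.

Several ideas below have precedents. Our test functions are built with the singular weights that Berndtsson and Ortega-Cerd\`a~\cite{BOC} used to extend the interpolation theorem of Seip and Wallst\'en~\cite{Seip,SW}. Enlarging a disc up to the first disagreement is a device from expansive dynamics~\cite{BL}. Decoding from a seed occurs, for random matrices, in spatially coupled compressed sensing~\cite{KMSSZ,DJM}. The dimension count in the converse is in the spirit of Landau~\cite{Landau}, and the impossibility above density $1$ is a short consequence of~\cite{ACNS}.

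\textit{Notation:} $B(z,t)$ is the open disc with center $z$ and radius $t$, and $\mathrm dz$ is area measure. For $\lambda=\tau+i\nu$ let $(\pi(\lambda)x)(t)\triangleq x(t-\tau)e^{-2\pi i\nu t}$. The operators $\pi(\lambda)\pi(\lambda')$ and $\pi(\lambda+\lambda')$ agree up to a unimodular factor. We put
\[
g(t)\triangleq2^{1/4}e^{-\pi t^2},\qquad (\cV y)(z)\triangleq\langle y,\pi(z)g\rangle,\qquad \norm{y}_*\triangleq\sup_{z\in\C}|(\cV y)(z)|.
\]
The last expression is the norm of the dual of the Feichtinger algebra. It is at most $\norm{y}_{L^2}$ and at most $2^{1/4}\norm{y}_{L^\infty}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\kappa$ or $N$.

\section{Problem formulation}

Fix a lattice $\Xi=\Z\xi_1+\Z\xi_2\subset\C$ with density $D(\Xi)$ and minimum distance $d_0$. For an integer $N\ge1$ let $\Xi_N\triangleq N^{-1}\Xi$, so that $\Xi\subseteq\Xi_N$. The number $N$ plays the role of the super-resolution factor. Fix also $\alpha,r,s>0$.

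\begin{defn}[Classes of systems]
Let $\sL$ be the family of all sets $\Lambda\subset\C$ whose points are at mutual distance at least $s$ and which satisfy
\begin{equation}\label{eq:density}
\#(\Lambda\cap B(z,t))\le\alpha\pi(t+r)^2\qquad\text{for all }z\in\C,\ t>0.
\end{equation}
For $\kappa\ge3$, the class $\sH(\kappa,N)$ consists of the systems $\cH_a=\sum_\lambda a_\lambda\pi(\lambda)$ with
\[
\supp a\in\sL,\qquad \supp a\subseteq\Xi_N,\qquad 1\le|a_\lambda|\le\kappa\quad(\lambda\in\supp a).
\]
A system is \emph{causal} if $\Re\lambda\ge0$ on its support, and \emph{finite} if its support is finite.
\end{defn}

Every separated set of upper Beurling density less than $\alpha$ belongs to $\sL$ for suitable $r$ and $s$. A uniform bound such as~\eqref{eq:density} is needed because all finite sets have density zero. The lower bound $1$ on the weights is a normalization, and dynamic ranges below $3$ are covered by $\kappa=3$. Throughout,
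\[
Q\triangleq\kappa N.
\]

We have $|\cV(\pi(\lambda)g)(z)|=e^{-\pi|z-\lambda|^2/2}$. So for a bounded sequence $e$ supported on a union of two sets in $\sL$, the series $\cH_eg$ converges as a tempered distribution, and
\begin{equation}\label{eq:upper}
\norm{\cH_eg}_*\le C\norm{e}_\infty.
\end{equation}

To compare probing signals we use the following quantity.

\begin{defn}[Noise margin]
For $x\in L^2(\R)$ of norm $1$, let
\[
\mg_x(\kappa,N)\triangleq\inf\norm{\cH_ax-\cH_{a'}x}_{L^2},
\]
where the infimum is over finite causal systems in $\sH(\kappa,N)$ with $\supp a\ne\supp a'$.
\end{defn}

Additive noise of norm less than $\mg_x/2$ cannot make two such supports indistinguishable. At every noise level above $\mg_x/2$ it can. The margin is nonincreasing in $\kappa$, and $\mg_x(\kappa,N)\le\mg_x(\kappa,1)$.

\section{Main results}

\begin{thm}[Identification below density one]\label{thm:main}
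Let $1/2\le\alpha<1$ and $\vartheta>\theta(\alpha)$. There are constants $c,C$, depending only on $\alpha,r,s,\Xi,\vartheta$, such that the following holds for all $\kappa\ge3$ and $N\ge1$, with
\begin{equation}\label{eq:etaR}
\eta\triangleq cN^{-1}Q^{-\vartheta},\qquad R\triangleq C\sqrt{\log Q}.
\end{equation}
\begin{enumerate}[a)]
\item Let $\cH_a,\cH_{a'}\in\sH(\kappa,N)$ satisfy $\norm{\cH_ag-\cH_{a'}g}_*\le\eta$. Suppose that $\supp a\cap U\subseteq\supp a'$ for some disc $U$ of radius $R$. This is automatic if $\cH_a$ is causal or finite. Then $\supp a=\supp a'$, and
\begin{equation}\label{eq:lipschitz}
\norm{a-a'}_\infty\le C\norm{\cH_ag-\cH_{a'}g}_*,\qquad
\norm{a-a'}_2\le C\norm{\cH_ag-\cH_{a'}g}_{L^2}.
\end{equation}
\item For every observation $y$, the systems $\cH_a\in\sH(\kappa,N)$ with $\norm{y-\cH_ag}_*\le\eta/2$ have at most $Q^{C\log(2N)}$ different supports. Any two with the same support satisfy~\eqref{eq:lipschitz}.
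\end{enumerate}
\end{thm}

A converse requires the class to contain enough systems. We use the assumption $D(\Xi)\ge2\alpha$ of~\cite{AB} and set
\[
r_0\triangleq\bigl(2+D(\Xi)/\alpha\bigr)|\xi_1|+|\xi_2|.
\]

\begin{thm}[Converse]\label{thm:converse}
Assume $D(\Xi)\ge2\alpha$, $s\le d_0/2$, and $r\ge r_0$. Let $\norm{x}_{L^2}=1$.
\begin{enumerate}[a)]
\item If $1/2\le\alpha<1$, $\vartheta<\theta(\alpha)$, and $x$ is a Schwartz function, then there is a constant $C=C(x,\alpha,r,s,\Xi,\vartheta)$ such that
\[
\mg_x(\kappa,N)\le CN^{-1}Q^{-\vartheta}\qquad\text{for all }\kappa\ge3,\ N\ge1.
\]
\item If $\alpha>1$, then $\mg_x(\kappa,N)=0$ for all $\kappa\ge3$ and $N\ge1$.
\end{enumerate}
\end{thm}

Under these assumptions on the class, the two theorems give, for $1/2\le\alpha<1$,
\[
\mg_g(\kappa,N)=\kappa^{-\frac{2\alpha-1}{1-\alpha}}\;N^{-\frac{\alpha}{1-\alpha}}\;(\kappa N)^{o(1)}\qquad(\kappa N\to\infty),
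\]
and no fixed Schwartz function has better exponents. For $\alpha<1/2$, by contrast, \cite[Thm.~1]{VAB} gives $\mg_g\ge c/N$ regardless of $\kappa$. We make no claim about the margin at $\alpha=1$.

Theorem~\ref{thm:converse} shows that the bound on the dynamic range is needed for $\alpha>1/2$. The disc hypothesis in Theorem~\ref{thm:main}a) cannot be dropped either. Poisson summation and the evenness of $g$ give the classical identity
\[
\sum_{m,n\in\Z}(-1)^{m+n}\pi(m+in)g=\sum_{k\in\Z}\Bigl(\sum_{m\in\Z}(-1)^mg(k+\tfrac12-m)\Bigr)\delta_{k+1/2}=0.
\]
For an integer $L\ge2$, the $L$ sequences
\[
a^{(k)}_{m+in}=(-1)^{m+n}\bigl((m\bmod L)-k\bigr),\qquad k=0,\dots,L-1,
\]
therefore produce the same response. Their supports have density $1-1/L$, and their nonzero entries have moduli in $[1,L-1]$.

This example also explains how Theorem~\ref{thm:main} fits with the negative results of~\cite{AB,VAB}. Take $L=2$ and truncate both sequences to a square of side $t$ in the right half-plane. The coefficient difference has $\ell^2$ norm of order $t$. The response difference has $L^2$ norm $O(\sqrt t)$, because its image under $\cV$ decays like a Gaussian away from the boundary of the square. So the $\ell^2$ estimate in~\eqref{eq:lipschitz} does not extend to arbitrarily large errors. Theorem~\ref{thm:main} asserts it below a noise level that is uniform over the class.

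\section{Proofs}

\subsection{Preparatory material}

For an entire function $G$ write $G^\flat(z)\triangleq|G(z)|e^{-\pi|z|^2/2}$. We use two standard facts~\cite[Ch.~3]{Groechenig}. First, $\cV$ is an isometry from $L^2(\R)$ into $L^2(\C)$. Second, by unitarity of the Bargmann transform, every $G^\flat\in L^2(\C)$ equals $|\cV f|$ for some $f\in L^2(\R)$.

Let $G^\flat$ have Gaussian decay, and let $e$ be as in~\eqref{eq:upper}. Multiply the identity $\langle\pi(\lambda)g,f\rangle=\int\cV(\pi(\lambda)g)\,\overline{\cV f}$ by $e_\lambda$ and sum over $\lambda$. Everything converges absolutely, and we obtain, for each $\lambda_0$,
\begin{equation}\label{eq:test}
|e_{\lambda_0}|\,G^\flat(\lambda_0)\le\int_\C|\cV(\cH_eg)|\,G^\flat\,\mathrm dz+\sum_{\lambda\ne\lambda_0}|e_\lambda|\,G^\flat(\lambda).
\end{equation}
The family of functions $G^\flat$ is invariant under rotations. It is also invariant under translations, as one sees from $G(z-z_0)e^{\pi\overline{z_0}z-\pi|z_0|^2/2}$. We may therefore construct $G$ after any rotation and translation of the coordinates.

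We also need H\"ormander's theorem in one variable~\cite[Sec.~4.4]{Hormander}. If $\psi$ is subharmonic on $\C$ and $\Delta\psi\ge b>0$ in the sense of distributions, then $\bar\partial u=v$ has a solution with
\[
\int|u|^2e^{-\psi}\le \frac Cb\int|v|^2e^{-\psi},
\]
provided the right side is finite. Here $C$ is an absolute constant.

\begin{lem}[Test functions with a prescribed profile]\label{lem:test}
Let $\rho\ge1$ and $0<\varepsilon\le1$. Let $w\in C^1(\R)$ be real and piecewise $C^2$, with $|w''|\le A$. Let $Z\subset\C$ contain $0$ and satisfy
\begin{equation}\label{eq:local}
n_Z(z)\triangleq\frac{\#(Z\cap B(z,\rho))}{\pi\rho^2}\le1-\varepsilon+\frac{w''(\Re z)}{2\pi}\qquad\text{for a.e. }z.
\end{equation}
Put $\Pi\triangleq\prod_{\lambda\in Z\setminus\{0\}}\min\{1,|\lambda|\}$. Then there is an entire $G$ with $G(0)=1$, $G=0$ on $Z\setminus\{0\}$, and
\[
G^\flat(z)\le\frac{C(\rho,\varepsilon,A)}{\Pi}\exp\Bigl(w(\Re z)-w(0)-\frac{\pi\varepsilon}{4}|z|^2\Bigr).
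\]
\end{lem}

It matters that the constant does not depend on $w'(0)$.

\begin{proof}
Let $h(z)=\log(|z|/\rho)+\frac12(1-|z|^2/\rho^2)$ for $|z|\le\rho$, and $h(z)=0$ otherwise. Then $h\le0$ and $\Delta h=2\pi\delta_0-2\rho^{-2}1_{B(0,\rho)}$. Define
\[
\varphi(z)=\frac\pi2|z|^2-\frac{\pi\varepsilon}4|z|^2+w(\Re z)-w(0),\qquad
\psi(z)=2\varphi(z)+2\sum_{\lambda\in Z}h(z-\lambda).
\]
By~\eqref{eq:local}, $\Delta\psi\ge2\pi\varepsilon$. Also by~\eqref{eq:local}, the set $Z_0=\{\lambda\in Z:0<|\lambda|<\rho+1\}$ has at most $C$ elements. Put
\[
G_0(z)=e^{w'(0)z}\prod_{\lambda\in Z_0}(1-z/\lambda).
\]

Let $|z|\le1$. Then $|\varphi(z)-w'(0)\Re z|\le C$. Moreover, $h(z-\lambda)\ge\log\bigl(|z-\lambda|/(\rho+2)\bigr)$ for $\lambda\in Z_0\cup\{0\}$, and $h(z-\lambda)=0$ for the other $\lambda\in Z$. Hence
\[
|G_0|e^{-\varphi}\le C/\Pi\quad(|z|\le1),\qquad |G_0|e^{-\psi/2}\le C/\Pi\quad(\tfrac12\le|z|\le1).
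\]

Fix a smooth cutoff $\chi$ that equals $1$ on $B(0,1/2)$ and is supported in $B(0,1)$. H\"ormander's theorem gives $u$ with $\bar\partial u=G_0\bar\partial\chi$ and $\int|u|^2e^{-\psi}\le C/\Pi^2$. The function $u$ is smooth, and $e^{-\psi}$ is not integrable near any point of $Z$. So $u$ vanishes on $Z$.

Thus $G=\chi G_0-u$ is entire and takes the required values. Since $\psi\le2\varphi$, we have $\int|G|^2e^{-2\varphi}\le C/\Pi^2$. On any disc of radius $1$, $\varphi$ differs by at most $C$ from the real part of an affine holomorphic function $\ell$. The sub-mean value inequality for $Ge^{-\ell}$ now gives $|G|e^{-\varphi}\le C/\Pi$ everywhere.
\end{proof}

The next two lemmas are used in the converse.

\begin{lem}[Approximate dimension]\label{lem:dim}
Let $x$ be a Schwartz function, $\beta>1$, and $z_0\in\C$. For $t\ge1$ there is a subspace $E\subset L^2(\R)$ of dimension $\lceil\pi\beta^3t^2\rceil$ such that, for every $p$,
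\[
\dist(\pi(\lambda)x,E)\le C(x,\beta,p)\,t^{-p}\qquad(\lambda\in B(z_0,t)).
\]
\end{lem}

\begin{proof}
By applying $\pi(z_0)$ we may assume $z_0=0$. Let $E$ be spanned by the first $\lceil\pi\beta^3t^2\rceil$ Hermite functions. The squared moduli of the Hermite coefficients of $\pi(z)g$ form a Poisson distribution with mean $\pi|z|^2$. By the Poisson tail bound, $\dist(\pi(z)g,E)\le e^{-ct^2}$ for $|z|\le\beta t$. Apply $\pi(\lambda)$ to $x=\int(\cV x)(u)\pi(u)g\,\mathrm du$ and split the integral at $|u|=(\beta-1)t$. The inner part is within $Ce^{-ct^2}$ of $E$. The outer part has norm $O(t^{-p})$ because $\cV x$ decays rapidly.
\end{proof}

\begin{lem}[Markov and Remez type bounds]\label{lem:poly}
Let $P\ne0$ be a polynomial of degree at most $p$, where $p\ge1$, with values in a Hilbert space. Let $\ell\ge1$, $F=\max_{[-\ell,\ell]}\norm{P}$, $\sigma>0$, and $0<\delta\le1/(2p)$. Then
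\begin{gather}
\norm{P(u)}\le\norm{P(0)}+C_pF|u|/\ell\qquad(-\ell\le u\le\ell),\label{eq:markov}\\
\sum_{k\in\Z,\,|k|\le\ell}\max\{\sigma,\norm{P(k)}\}^{-\delta}\le C_p\bigl(\ell F^{-\delta}+\sigma^{-\delta}\bigr).\label{eq:remez}
\end{gather}
\end{lem}

\begin{proof}
Markov's inequality, applied to the inner products of $P$ with unit vectors, gives~\eqref{eq:markov}.

For~\eqref{eq:remez}, let $\norm{P(u_0)}=F$ with $u_0\in[-\ell,\ell]$. Taking the inner product with $P(u_0)/F$ reduces the claim to scalar $P$. Suppose $|P(k)|\le vF$, where $v^{1/p}\le1/2$. Factoring $P$ shows that some root $z$ satisfies
\[
|k-z|\le v^{1/p}|u_0-z|\le v^{1/p}(2\ell+|k-z|),
\]
so $|k-z|\le4\ell v^{1/p}$. Hence, for every $v>0$, at most $C_p(\ell\min\{1,v^{1/p}\}+1)$ of the integers $k$ satisfy $|P(k)|\le vF$. The sum in~\eqref{eq:remez} is therefore at most
\[
C_p\int_0^{\sigma^{-\delta}}\Bigl(\ell\min\{1,(yF^\delta)^{-1/(p\delta)}\}+1\Bigr)\mathrm dy\le C_p\bigl(2\ell F^{-\delta}+\sigma^{-\delta}\bigr).\qedhere
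\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The main step decides one lattice point on the boundary of a region of agreement.

\begin{prop}[Local decision]\label{prop:local}
Let $1/2\le\alpha<1$ and $\vartheta>\theta(\alpha)$. The constants in~\eqref{eq:etaR} can be chosen so that the following holds. Let $\Lambda,\Lambda'\in\sL$ be subsets of $\Xi_N$, and let $e$ be supported on $\Lambda\cup\Lambda'$ with $\norm{e}_\infty\le2\kappa$. Let $U$ be an open disc of radius at least $R$ with $\Lambda\cap U\subseteq\Lambda'$, and let $\lambda_0\in\partial U$. If $|\cV(\cH_eg)|\le\eta$ on $B(\lambda_0,R)$, then $|e_{\lambda_0}|<1/2$.
\end{prop}

\begin{proof}
We may assume $e_{\lambda_0}\ne0$. Choose coordinates in which $\lambda_0=0$ and $U=B(-R_U,R_U)$.

\emph{Parameters.} Since $1+\theta(\alpha)=\alpha/(1-\alpha)$, we can fix $\varepsilon>0$ so small that $\beta_-=\alpha+2\varepsilon$ and $\beta_+=2\alpha+3\varepsilon$ satisfy
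\[
\beta_-<1<\beta_+,\qquad (1+\varepsilon)^2\,\frac{\beta_+-\beta_-}{1-\beta_-}\le1+\vartheta .
\]
Fix $\rho\ge1$ with $\alpha(1+r/\rho)^2\le\alpha+\varepsilon$. Let $T=\log Q+T_0$, where $T_0$ is a large constant, and define $X,R_1>0$ by
\[
\pi(\beta_+-1)X^2=T,\qquad \pi\varepsilon R_1^2/8=(1+\vartheta)T.
\]
We take $T_0$ large enough that $\varepsilon X\ge2\rho$. We require $R\ge\max\{R_1,R_1^2/(\varepsilon X)\}$. The right side is a constant times $\sqrt T$, so this is compatible with~\eqref{eq:etaR}.

\emph{The profile.} Let $w\in C^1(\R)$ be given by $w=0$ on $[X,\infty)$ and
\[
w''=2\pi(\beta_+-1)\ \text{ on }(-\varepsilon X,X),\qquad w''=2\pi(\beta_--1)\ \text{ on }(-\infty,-\varepsilon X).
\]
On $[-\varepsilon X,X]$ we have $w(u)=\pi(\beta_+-1)(X-u)^2$, so $w(0)=T$. To the left of $-\varepsilon X$, $w$ is a concave parabola. Therefore
\begin{equation}\label{eq:maxw}
\max w=w(-\varepsilon X)+\frac{w'(-\varepsilon X)^2}{4\pi(1-\beta_-)}
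=(1+\varepsilon)^2\,\frac{\beta_+-\beta_-}{1-\beta_-}\,T\le(1+\vartheta)T.
\end{equation}

\emph{The zeros.} Let
\[
Z=\{\lambda\in\supp e:\ |\lambda|\le R_1,\ \Re\lambda\le X-\rho\}.
\]
Then $0\in Z$. We check~\eqref{eq:local}. For $\Re z>X$ we have $n_Z(z)=0$. For every $z$ we have $n_Z(z)\le2(\alpha+\varepsilon)=\beta_+-\varepsilon$. Finally, let $\Re z<-\varepsilon X$ and $\lambda\in Z\cap B(z,\rho)$. Then $\Re\lambda<-\varepsilon X/2$, so
\[
|\lambda|^2+2R_U\Re\lambda<R_1^2-R_U\varepsilon X\le0.
\]
This means $\lambda\in U$, and hence $\lambda\in\Lambda'$. Thus $n_Z(z)\le\alpha+\varepsilon=\beta_--\varepsilon$, as required.

One of the sets $\Lambda,\Lambda'$ contains $0$, and it has no other point in $B(0,s)$. The other set has at most one point in $B(0,s/2)$. If that point is nonzero, its modulus is at least $d_0/N$. Since $Z$ has boundedly many points in $B(0,1)$, we get $\Pi\ge c/N$.

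\emph{The estimate.} Let $G$ be the function from Lemma~\ref{lem:test}. By~\eqref{eq:maxw},
\[
G^\flat(z)\le CNe^{\vartheta T}e^{-\pi\varepsilon|z|^2/4}\qquad(z\in\C).
\]
By the definition of $R_1$, and because $w\le\pi(\beta_+-1)\rho^2$ on $[X-\rho,\infty)$,
\[
G^\flat(z)\le CNe^{-T}e^{-\pi\varepsilon|z|^2/8}\qquad\text{if }|z|\ge R_1\text{ or }\Re z\ge X-\rho.
\]
Insert $G$ into~\eqref{eq:test}. For the integral over $B(0,R_1)$, use the first bound and the hypothesis. For the rest of the integral, use the second bound and~\eqref{eq:upper}. In the sum only points outside $Z$ contribute, and the second bound applies to all of them. We obtain
\[
|e_{\lambda_0}|\le CNe^{\vartheta T}\eta+CN\kappa e^{-T}=Ce^{\vartheta T_0}NQ^\vartheta\eta+Ce^{-T_0},
\]
with $C$ independent of $T_0$. Choose first $T_0$, and then the constant $c$ in~\eqref{eq:etaR}, so that each term is less than $1/4$.
\end{proof}

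We now prove Statement a). Let $\Lambda=\supp a$, $\Lambda'=\supp a'$, and $e=a-a'$. Let $z_0$ be the center of $U$. Suppose that $\Lambda\setminus\Lambda'$ is nonempty, and let $\lambda_0$ be a point of it closest to $z_0$. The disc $B(z_0,|\lambda_0-z_0|)$ has radius at least $R$ and contains no point of $\Lambda\setminus\Lambda'$. Proposition~\ref{prop:local} gives $|a_{\lambda_0}|<1/2$, which is impossible. So $\Lambda\subseteq\Lambda'$. The proposition now applies to every disc, and it excludes points of $\Lambda'\setminus\Lambda$ in the same way. Hence $\Lambda=\Lambda'$.

To prove~\eqref{eq:lipschitz}, fix $\lambda\in\Lambda$. Apply Lemma~\ref{lem:test} with $w=0$, $Z=\Lambda-\lambda$, and the above $\rho$ and $\varepsilon$. Here $n_Z\le\alpha+\varepsilon\le1-\varepsilon$ and $\Pi\ge c$. By~\eqref{eq:test},
\begin{equation}\label{eq:weights}
|e_\lambda|\le C\int_\C|\cV(\cH_eg)(z)|\,e^{-\pi\varepsilon|z-\lambda|^2/4}\,\mathrm dz.
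\end{equation}
This gives the first estimate. For the second, square~\eqref{eq:weights}, apply the Cauchy--Schwarz inequality, and sum over $\lambda$. The result follows because $\sum_{\lambda\in\Lambda}e^{-\pi\varepsilon|z-\lambda|^2/4}\le C$ and $\cV$ is an isometry. This part of the argument used only the equality of the supports.

For Statement b), any two of the systems in question have responses within $\eta$ of each other. By a), their supports coincide if they coincide in $B(0,R)$. Cover this disc by $O(\log Q)$ squares of diameter less than $s$. Each square contains at most $CN^2$ points of $\Xi_N$, and at most one point of a given support. So there are at most $(1+CN^2)^{C\log Q}\le Q^{C'\log(2N)}$ possibilities. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

Let $q=\alpha/D(\Xi)\le1/2$ and
\[
J=\{\lceil k/q\rceil\xi_1+l\xi_2:\ k,l\in\Z\}\subset\Xi .
\]
The sets $J$ and $J+\xi_1$ are disjoint. The set $J$ arises from the lattice $\Z\xi_1/q+\Z\xi_2$, which has density $\alpha$, by moving each point by at most $|\xi_1|$. Comparing areas shows that~\eqref{eq:density} holds with $r=r_0$ for $J$, and for every set obtained from a subset of $J$ by moving each point by at most $|\xi_1|$.

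Put $\mg_0=\mg_x(3,1)$. For every finite set $S\in\sL$ contained in $\Xi\cap\{\Re z\ge0\}$,
\begin{equation}\label{eq:known}
\norm{\cH_ex}_{L^2}\ge\mg_0\norm{e}_\infty\qquad(\supp e\subseteq S).
\end{equation}
To see this, normalize so that $\norm{e}_\infty=|e_{\lambda_0}|=1$. Let $a'=2$ on $S\setminus\{\lambda_0\}$ and $a'=0$ elsewhere, and put $a=a'+e$. Both systems lie in $\sH(3,1)$, and their supports differ.

If $\mg_0>0$, then~\eqref{eq:known} says that the family $\{\pi(\lambda)x:\lambda\in J,\ \Re\lambda\ge0\}$ is uniformly minimal. A uniformly minimal Gabor system with an $L^2$ window and a separated index set has upper Beurling density at most $1$~\cite[Thm.~2]{ACNS}. So $\alpha\le1$. By monotonicity of the margin, this proves Statement b).

We turn to Statement a). Since $\norm{\pi(u)x-x}_{L^2}\le C|u|$, two single paths at neighboring grid points give $\mg_x\le C/N$. This settles the case $\alpha=1/2$ and any bounded range of $Q$. If $\mg_0=0$ there is nothing to prove. So let $\alpha>1/2$ and $\mg_0>0$.

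Choose $\zeta\in(1/\alpha,2)$ close to $1/\alpha$, and $\gamma>0$ small, such that
\begin{equation}\label{eq:thetaprime}
\theta'\triangleq\frac{1-7\gamma}{\zeta-1}-1>0,\qquad(1-2\gamma)\theta'-\gamma\ge\vartheta.
\end{equation}
This is possible because $\theta'\to\theta(\alpha)$ as $\zeta\to1/\alpha$ and $\gamma\to0$.

For large $t$ let $J_t=J\cap B(2t,t)$ and $n=\#J_t\sim\alpha\pi t^2$. All points within distance $|\xi_1|$ of $J_t$ have positive delay. We record two facts.

\begin{enumerate}[(F1)]
\item There is a subspace $E$ with $\dim E\le\zeta n$ such that $\dist(\pi(\lambda)x,E)=O(t^{-p})$ for every $p$, uniformly over $\lambda$ within distance $|\xi_1|$ of $J_t$.
\item There is $c_0\in(0,d_0/4]$ with the following property. Let $S$ be obtained from $J_t$ either by moving each point by $0$ or $\xi_1$, or by moving each point by at most $c_0/n$. Then $S\in\sL$, and $\norm{\cH_ex}_{L^2}\ge\frac12\mg_0\norm{e}_\infty$ for all $e$ supported on $S$.
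\end{enumerate}

Fact (F1) is Lemma~\ref{lem:dim} with $1<\beta^3<\zeta\alpha$. The first case of (F2) is~\eqref{eq:known}. In the second case, moving the points back to $J_t$ and adjusting phases changes $\cH_ex$ by at most $Cc_0\norm{e}_\infty$.

\medskip
\emph{Step 1: $\mg_x(3,N)\le CN^{-1-\theta'}$.}

Let $N$ be large, $t=N^\gamma$, and $\omega=N^{-1-\theta'}$. For each $j\in J_t$, choose a position in $\Xi_N$ within distance $c_0/n$ of $j$, and a weight in $\omega(\Z+i\Z)\cap B(2,1)$. This produces at least $(cN/(n\omega))^{2n}$ finite causal systems in $\sH(3,N)$.

Their responses have norm at most $3n$. By (F1), they lie within $\mg_0\omega/16$ of $E$. The ball of radius $3n$ in $E$ can be covered by at most $(Cn/\omega)^{2\zeta n}$ sets of diameter at most $\mg_0\omega/4$. There are more systems than sets, because
\[
N\omega^{\zeta-1}=N^{7\gamma},\qquad n^{1+\zeta}=O(N^{6\gamma}).
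\]
So two distinct systems have responses at distance less than $\mg_0\omega/2$. If their supports were equal, (F2) would give a distance of at least $\mg_0\omega/2$. Their supports therefore differ, which proves the claim.

\medskip
\emph{Step 2: Put $Y=Q^\gamma$. If $Q$ is large, $\kappa\ge Y^2$, and either $N=1$ or $N\ge Y$, then $\mg_x(\kappa,N)\le N^{-1}Q^{-\theta'}$.}

We look for a difference of two systems that has one or two points near each $j\in J_t$. A single point can be shared by the two systems, so its coefficient may be small. The points of a pair must go to different systems, so both coefficients must have modulus at least $1$. We select the configuration at random, with a probability that favors small Gram determinants.

\emph{Parameters.} Fix an integer $p$ with $\gamma p>1+\theta'$, and let
\[
\delta=\min\Bigl\{\frac1{2p},\frac{\gamma}{1+\theta'}\Bigr\},\quad t=Y^{\gamma\delta/4},\quad
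\sigma=Q^{-1-\theta'},\quad\omega=\frac{\sigma\kappa}{Y},\quad M=\Bigl\lceil \frac NY\Bigr\rceil.
\]
Then
\begin{equation}\label{eq:relations}
n\asymp Y^{\gamma\delta/2},\qquad n^{3/2}=o(Y),\qquad\sigma^{-\delta}\le Y,\qquad\omega\ge\sigma Y,\qquad Q\sigma^{\zeta-1}=Y^7.
\end{equation}

For $j\in J_t$ define the cell $D_j=\{j+k\xi_1/N:\ k=0,\dots,M\}$. If $N=1$, then $D_j=\{j,j+\xi_1\}$. If $N\ge Y$, then $D_j$ has diameter at most $2|\xi_1|/Y\le c_0/n$. In both cases the cells are disjoint, and (F2) applies to every choice of one point from each cell.

A \emph{configuration} is a set $S$ consisting of one or two points from each cell. Let $\Phi_S\colon\C^S\to L^2(\R)$ be the map $e\mapsto\cH_ex$, and put $\Gamma_S=\Phi_S^*\Phi_S+\sigma^2I$. Define
\[
b(\ell)=\omega Y^{-2}\ell^{1-\gamma},\qquad
W(S)=(\det\Gamma_S)^{-\delta/2}\prod_{j}\frac{b(\ell_j)^\delta}{\ell_j}.
\]
The product is over the cells in which $S$ has a pair of points, and $\ell_j\in\{1,\dots,M\}$ is the number of grid steps between these points. Note that $b(\ell)^\delta/\ell$ decreases in $\ell$. Draw $S$ with probability proportional to $W(S)$.

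\emph{(i) With probability tending to $1$, $S$ contains a pair.}

If $S$ has no pair, (F2) gives $\Gamma_S\ge\mg_0^2(4n)^{-1}I$. The total weight of these configurations is thus at most
\[
\bigl[(M+1)(2\sqrt n/\mg_0)^\delta\bigr]^n.
\]

If $S$ has a pair in every cell, all $2n$ eigenvalues of $\Gamma_S$ are at most $3n$. By (F1), $\Phi_S$ is within $\sigma$, in operator norm, of a map of rank at most $\zeta n$. So at least $(2-\zeta)n$ eigenvalues are at most $2\sigma^2$, and $\det\Gamma_S\le(3n\sigma^{2-\zeta})^{2n}$. Each cell has $M(M+1)/2$ pairs. The total weight of these configurations is therefore at least
\[
\Bigl[\frac{M+1}{2}\Bigl(\frac{b(M)}{3n\sigma^{2-\zeta}}\Bigr)^\delta\Bigr]^n.
\]
Since $N/Y\le M\le Q$, we have $M^{1-\gamma}\ge NY^{-2}$. By~\eqref{eq:relations}, $b(M)\ge\sigma QY^{-5}=Y^2\sigma^{2-\zeta}$. The ratio of the first total to the second is at most $[2(6n^{3/2}/(\mg_0Y^2))^\delta]^n$, which tends to $0$ as $Q\to\infty$.

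\emph{(ii) With probability tending to $1$, every point $\lambda$ that belongs to a pair of $S$ satisfies}
\begin{equation}\label{eq:good}
\det\Gamma_S\le\omega^2\det\Gamma_{S\setminus\{\lambda\}}.
\end{equation}

Fix a cell $D_j$ and a configuration $S'$ that has a single point $z$ in this cell. Call an integer $k\ne0$ admissible if $z_k=z+k\xi_1/N$ lies in $D_j$. For admissible $k$, the Schur complement formula gives
\[
f(k)^2\triangleq\frac{\det\Gamma_{S'\cup\{z_k\}}}{\det\Gamma_{S'}}=\sigma^2+\norm{\mathcal A\pi(z_k)x}_{L^2}^2,\qquad
\mathcal A\triangleq\sigma(\sigma^2I+\Phi_{S'}\Phi_{S'}^*)^{-1/2},
\]
where we take $f(k)>0$. We have $\norm{\mathcal A}\le1$ and $\norm{\mathcal A\Phi_{S'}}\le\sigma$. In particular, $\norm{\mathcal A\pi(z)x}_{L^2}\le\sigma$. Put
\[
W_k=\frac{W(S'\cup\{z_k\})}{W(S')}=\frac1{|k|}\Bigl(\frac{b(|k|)}{f(k)}\Bigr)^\delta,\qquad
\Sigma=1+\sum_{k\text{ admissible}}W_k.
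\]
Call an admissible $k$ bad if $f(k)>\omega$. We claim that, uniformly in $j$ and $S'$,
\begin{equation}\label{eq:bad}
\sum_{k\text{ bad}}W_k\le CY^{-\gamma\delta}(\log Q)\,\Sigma.
\end{equation}

A bad $k$ with $|k|\le Y$ has $W_k\le Y^{-\delta}/|k|$, so these terms satisfy~\eqref{eq:bad}. Other terms occur only if $M>Y$, and then $N\ge Y$. The map $v\mapsto\pi(v\xi_1)x$ is smooth from $\R$ to $L^2(\R)$. On $|v|\le M/N\le2/Y$, it differs from its Taylor polynomial of degree $p$ by at most $CY^{-p-1}\le\sigma$. Apply $\mathcal A\pi(z)$ to this Taylor polynomial and substitute $v=u/N$. We obtain a polynomial $P(u)$ with $\norm{P(0)}\le\sigma$ and $\norm{P}\le2$ on $[-M,M]$, such that for admissible $k$
\[
\tfrac12\max\{\sigma,\norm{P(k)}\}\le f(k)\le2\sigma+\norm{P(k)}.
\]

Cover the range $Y<|k|\le M$ by $O(\log Q)$ blocks $\ell/2<|k|\le\ell$ with $Y<\ell\le M$. Consider a block that contains a bad $k_0$, and let $F=\max_{[-\ell,\ell]}\norm{P}$. Then $\sigma Y/2\le\omega-2\sigma\le F\le2$. By~\eqref{eq:remez} and $\sigma^{-\delta}\le Y<\ell$, the sum of $W_k$ over this block is at most
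\begin{equation}\label{eq:block}
C\,\frac{b(\ell)^\delta}{\ell}\bigl(\ell F^{-\delta}+\sigma^{-\delta}\bigr)\le C\bigl(b(\ell)/F\bigr)^\delta.
\end{equation}

We compare this with a smaller scale. Let $\ell'=\lfloor\ell/Y\rfloor\ge\ell/(2Y)$. The $\ell'$ integers $k$ that have the sign of $k_0$ and satisfy $1\le|k|\le\ell'$ are admissible. By~\eqref{eq:markov}, they satisfy $f(k)\le3\sigma+CF/Y\le C'F/Y$. Hence
\[
\Sigma\ge c\bigl(Yb(\ell')/F\bigr)^\delta\ge c'Y^{\gamma\delta}\bigl(b(\ell)/F\bigr)^\delta.
\]
Together with~\eqref{eq:block}, this proves~\eqref{eq:bad}.

Multiply~\eqref{eq:bad} by $W(S')$ and sum over $S'$. Every configuration that violates~\eqref{eq:good} in $D_j$ appears on the left. Every configuration appears at most twice on the right. So a violation in $D_j$ has probability at most $CY^{-\gamma\delta}\log Q$. Since $n\asymp Y^{\gamma\delta/2}$, a union bound over the cells proves (ii).

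\emph{(iii) Construction of the two systems.}

Fix $S$ with the properties in (i) and (ii). Let $v\in\C^S$ be a centered, circularly symmetric complex Gaussian vector with covariance $\Gamma_S^{-1}$. The variable
\[
v^*\Gamma_Sv=\norm{\cH_vx}_{L^2}^2+\sigma^2\norm{v}_2^2
\]
has mean $\#S\le2n$, so it exceeds $8n$ with probability at most $1/4$.

If $\lambda$ belongs to a pair, Cramer's rule and~\eqref{eq:good} show that $v_\lambda$ has variance at least $\omega^{-2}$. So the event $|v_\lambda|^2<1/(8n\omega^2)$ has probability at most $1/(8n)$. There are at most $2n$ such points. Hence some realization of $e=\sqrt{8n}\,\omega v$ satisfies
\[
|e_\lambda|\ge1\ \text{ on all pairs},\qquad
\norm{e}_\infty\le\frac{8n\omega}{\sigma}=\frac{8n\kappa}{Y}\le\kappa-1,\qquad
\norm{\cH_ex}_{L^2}\le8n\omega\le\sigma\kappa.
\]

We split $e=a-a'$ as follows. For a pair $\{\lambda,\lambda'\}$, set $a_\lambda=e_\lambda$ and $a'_{\lambda'}=-e_{\lambda'}$. For a single point $\lambda$ with $e_\lambda\ne0$, set $a'_\lambda=e_\lambda/|e_\lambda|$ and $a_\lambda=a'_\lambda+e_\lambda$. All other entries are zero.

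Each of $a,a'$ has at most one point in each cell, and its nonzero entries have moduli in $[1,\kappa]$. Both therefore define finite causal systems in $\sH(\kappa,N)$. Their supports differ because $S$ contains a pair. Since $\sigma\kappa=N^{-1}Q^{-\theta'}$, Step 2 is proved.

\medskip
\emph{Step 3: The remaining ranges.}

If $\kappa<Y^2$, then $N>Q^{1-2\gamma}$, and Step 1 gives
\[
\mg_x(\kappa,N)\le\mg_x(3,N)\le CN^{-1}Q^{-(1-2\gamma)\theta'}.
\]
If $N<Y$, then $\kappa>Q^{1-\gamma}$, and Step 2 applied to $(\kappa,1)$ gives
\[
\mg_x(\kappa,N)\le\mg_x(\kappa,1)\le C\kappa^{-\theta'}\le CN^{-1}Q^{\gamma-(1-\gamma)\theta'}.
\]
All other cases are covered directly by Step 2. By~\eqref{eq:thetaprime}, each of these bounds is at most $CN^{-1}Q^{-\vartheta}$. \qed

\section{Identification algorithm}

Proposition~\ref{prop:local} uses the response only near $\lambda_0$, so it leads to a decision-feedback decoder. Let $\alpha,\vartheta,\eta,R$ be as in Theorem~\ref{thm:main}. Let $\cH_a\in\sH(\kappa,N)$ have support $\Lambda$, and suppose that we observe $y$ with $\norm{y-\cH_ag}_*\le\eta/3$. Suppose also that $\Lambda\cap B(z_0,R)$ is known for some $z_0$. For a causal system we take $z_0=-R$, since this disc contains no path.

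Visit the points $\lambda_0\in\Xi_N\setminus B(z_0,R)$ in order of increasing distance from $z_0$. When $\lambda_0$ is reached, the support is known in $U=B(z_0,|\lambda_0-z_0|)$. With a large constant $C_1$, proceed as follows.

\begin{enumerate}[1)]
\item Find any sequence $a'$ with $\norm{a'}_\infty\le\kappa$ whose support $\Lambda'$ satisfies
\[
\Lambda'\in\sL,\qquad\Lambda'\subseteq\Xi_N\cap B(\lambda_0,C_1R),\qquad\Lambda'\cap U\subseteq\Lambda,
\]
and for which $|\cV(y-\cH_{a'}g)|\le2\eta/3$ on $B(\lambda_0,R)$.
\item Declare $\lambda_0$ to be a path if and only if $|a'_{\lambda_0}|>1/2$.
\end{enumerate}

The restriction of $a$ to $B(\lambda_0,C_1R)$ is a solution in 1). Indeed, on $B(\lambda_0,R)$ the omitted paths contribute at most $C\kappa e^{-\pi(C_1-1)^2R^2/4}$, which is at most $\eta/3$ if $C_1$ is large enough.

For any solution $a'$, the difference $e=a-a'$ satisfies $|\cV(\cH_eg)|\le\eta$ on $B(\lambda_0,R)$. Proposition~\ref{prop:local}, with the roles of $\Lambda$ and $\Lambda'$ exchanged, gives $|a_{\lambda_0}-a'_{\lambda_0}|<1/2$. So the decision in 2) is correct, and by induction all decisions are correct. Once the support is known, the linear functionals behind~\eqref{eq:weights} recover each weight with error at most $C\norm{y-\cH_ag}_*$.

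By the count in the proof of Theorem~\ref{thm:main}b), there are at most $Q^{C\log(2N)}$ candidate sets $\Lambda'$ in 1). Finding a suitable sequence supported in a given candidate set is a convex feasibility problem in $O(\log Q)$ unknowns. For fixed $\kappa$ and $N$, the number of these problems is thus proportional to the area of the decoded disc. For a fixed grid, the number per lattice point is polynomial in the dynamic range. We have not tried to make the constants practical.

\begin{thebibliography}{99}

\bibitem{Kailath} T. Kailath, ``Measurements on time-variant communication channels,'' \emph{IRE Trans. Inf. Theory}, vol.~8, 1962.

\bibitem{Bello} P. A. Bello, ``Measurement of random time-variant linear channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, 1969.

\bibitem{AB} C. Aubel and H. B\"olcskei, ``Density criteria for the identification of linear time-varying systems,'' arXiv:1504.05036, 2015.

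\bibitem{VAB} V. Vla\v{c}i\'c, C. Aubel, and H. B\"olcskei, ``Beurling-type density criteria for system identification,'' arXiv:2101.09341, 2021.

\bibitem{KP} W. Kozek and G. E. Pfander, ``Identification of operators with bandlimited symbols,'' \emph{SIAM J. Math. Anal.}, vol.~37, 2005.

\bibitem{HB} R. Heckel and H. B\"olcskei, ``Identification of sparse linear operators,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{HMS} R. Heckel, V. I. Morgenshtern, and M. Soltanolkotabi, ``Super-resolution radar,'' arXiv:1411.6272, 2014.

\bibitem{Donoho} D. L. Donoho, ``Superresolution via sparsity constraints,'' \emph{SIAM J. Math. Anal.}, vol.~23, 1992.

\bibitem{DN} L. Demanet and N. Nguyen, ``The recoverability limit for superresolution via sparsity,'' arXiv:1502.01385, 2015.

\bibitem{BGY} D. Batenkov, G. Goldman, and Y. Yomdin, ``Super-resolution of near-colliding point sources,'' arXiv:1904.09186, 2019.

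\bibitem{AGNR} M. Abo Khamis, A. C. Gilbert, H. Q. Ngo, and A. Rudra, ``Sparse approximation, list decoding, and uncertainty principles,'' arXiv:1404.5190, 2014.

\bibitem{BOC} B. Berndtsson and J. Ortega-Cerd\`a, ``On interpolation and sampling in Hilbert spaces of analytic functions,'' \emph{J. Reine Angew. Math.}, vol.~464, 1995.

\bibitem{Seip} K. Seip, ``Density theorems for sampling and interpolation in the Bargmann-Fock space I,'' \emph{J. Reine Angew. Math.}, vol.~429, 1992.

\bibitem{SW} K. Seip and R. Wallst\'en, ``Density theorems for sampling and interpolation in the Bargmann-Fock space II,'' \emph{J. Reine Angew. Math.}, vol.~429, 1992.

\bibitem{BL} M. Boyle and D. Lind, ``Expansive subdynamics,'' \emph{Trans. Amer. Math. Soc.}, vol.~349, 1997.

\bibitem{KMSSZ} F. Krzakala, M. M\'ezard, F. Sausset, Y. F. Sun, and L. Zdeborov\'a, ``Statistical-physics-based reconstruction in compressed sensing,'' \emph{Phys. Rev. X}, vol.~2, 2012.

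\bibitem{DJM} D. L. Donoho, A. Javanmard, and A. Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{Landau} H. J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol.~117, 1967.

\bibitem{ACNS} A. Ahn, W. Clark, S. Nitzan, and J. Sullivan, ``Density of Gabor systems via the short time Fourier transform,'' arXiv:1707.01084, 2017.

\bibitem{Groechenig} K. Gr\"ochenig, \emph{Foundations of Time-Frequency Analysis}. Birkh\"auser, 2001.

\bibitem{Hormander} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd~ed. North-Holland, 1990.

\end{thebibliography}

\end{document}
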